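\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{hyp}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[The computational cost of model selection]{The computational cost of
model selection for Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger loss, Model selection, Poisson processes,
Statistical--computational gap, Thresholding.}

\begin{document}

\begin{abstract}
The intensity $s$ of $n$ Poisson processes with covariates can be estimated in
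Hellinger loss as accurately as if the best sparse expansion of $\sqrt s$ in a
given orthonormal system were known. In Gaussian white noise, thresholding gives
the corresponding oracle inequality. We ask what polynomial time allows for
Poisson processes. For bounded systems of $p$ functions, we build an estimator
whose risk is at most of order
$\varepsilon+k\log p/n+(k^2\varepsilon^2\log p/n)^{1/3}$, where $\varepsilon$ is
the squared error of the best $k$-term approximation of $\sqrt s$. The last term
is statistically unnecessary, but a low-degree lower bound matches it up to
logarithms. Under a planted clique conjecture, the oracle inequality of
$T$-estimators is out of reach in polynomial time, and the dimension $k$ must be
replaced by $k^2$. A low-degree bound indicates the same squaring for the
trigonometric basis of $[0,1]$. For wavelet bases, in contrast, we obtain the full
oracle inequality in nearly linear time. Our upper bounds require no assumption
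on $s$.
\end{abstract}
\maketitle

\section{Introduction}

Let $N_1,\dots,N_n$ be independent Poisson processes on a measured space
$(\TT,\mu)$. The process $N_i$ has an integrable intensity $s(\cdot,x_i)$, where
$x_i\in\XX$ is a known covariate and $s$ is unknown. As in \cite{Sart15}, we put
$M=\mu\otimes n^{-1}\sum_i\delta_{x_i}$, write $\|\cdot\|$ and $d_2$ for the norm
and the distance of $\mathbb L^2(M)$, and measure the error of an estimator by
$$H^2(s,\hat s)=\tfrac12\|\sqrt s-\sqrt{\hat s}\|^2 .$$

Let $\phi_1,\dots,\phi_p$, with $p\ge3$, be orthonormal in $\mathbb L^2(M)$. Let
$\Sigma_k$ be the set of linear combinations of at most $k$ of these functions,
and let $\varepsilon_k=d_2^2(\sqrt s,\Sigma_k)$. Theorem~2.1 of \cite{Sart15},
applied to the coordinate subspaces, gives a $T$-estimator such that
\begin{equation}\label{bench}
\E[H^2(s,\hat s)]\le C\min_{1\le k\le p}
\Big\{\varepsilon_k+\frac{k\log p}{n}\Big\}\qquad\text{for all }s .
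\end{equation}
Sart notes that his estimator cannot be computed in practice and offers it as a
benchmark. This leaves open whether the obstacle lies in the construction or in
the inequality. The Gaussian case suggests the former: if $\sqrt s$ were observed
in white noise, hard thresholding would give \eqref{bench} in every orthonormal
system \citep{DJ94}. Here, however, the coefficients
$\langle\sqrt s,\phi_j\rangle$ are not linear in the intensity.

We show that the answer depends on the system. When the $\phi_j$ are bounded and
$M$ is a probability, we construct in polynomial time an estimator such that
\begin{equation}\label{main}
\E[H^2(s,\hat s)]\le C\min_{1\le k\le p}\Big\{\varepsilon_k+\frac{k\log p}{n}
+\Big(\frac{k^2\varepsilon_k^2\log p}{n}\Big)^{1/3}\Big\}
\qquad\text{for all }s.
\end{equation}
This implies \eqref{bench} with $k^2$ in place of $k$. Under a planted clique
conjecture, no smaller power of $k$ is possible. We also prove a lower bound
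against low-degree statistics which matches the third term of \eqref{main}, up to
logarithms, throughout the polynomial range where it dominates. A second such
bound shows that the squaring already occurs for the trigonometric basis of
$[0,1]$. For compactly supported wavelets there is no obstacle, and we obtain
\eqref{bench} itself in nearly linear time.

Hellinger oracle inequalities of the type \eqref{bench} go back to
\cite{Birge06,Birge07}. Variable selection for the square root of a mean is
studied in Section~6 of \cite{Baraud11}. Later constructions include
$\rho$-estimators \citep{BBS17,BB18} and the randomised estimators of \cite{BR26},
which cover Poisson processes with covariates. None of these comes with a
polynomial-time algorithm for the present problem. Computable procedures are known
for convex models and for piecewise polynomials \citep{Sart21,CL26}; for the
latter, the bounds contain additional logarithmic factors. Thresholding the
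coefficients of $s$ itself leads to oracle inequalities in $\mathbb L^2$
\citep{RR10}, and wavelet estimators of $\sqrt s$ were proposed by \cite{PV97}.
We know of no earlier polynomial-time estimator satisfying \eqref{bench} for
general compactly supported wavelets, and of no earlier computational lower bound
for \eqref{bench}.

Our estimators start from the identity
$\langle\sqrt s,\phi_j\rangle=\int(\phi_j/\sqrt s)\,s\dd M$. We replace the
denominator by a current guess, estimate the integrals, threshold, and repeat.
The underlying fixed point equation is that of penalised likelihood for the square
root \citep{GG71}. The difficulty comes from observations that fall where the best
sparse approximation of $\sqrt s$ is negative. A small number of them can cancel
the contribution of all the others. We limit their influence by raising the
denominator in a data-driven way, and the lower bounds exploit the same
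cancellation.

Several tools come from robust estimation of a sparse mean, where a gap between
$k$ and $k^2$ is known. They are the semidefinite relaxation used by
\cite{BDLS17}, the moment matching of \cite{DKS17}, and the reduction of
\cite{BrBr20}, which we adapt. In our problem the vectors to be averaged depend on
the unknown $s$, and no moment assumption is made on them.

Section~2 contains the general upper bound, Section~3 the lower bounds and
Section~4 the result for wavelets. The algorithms and the proofs are in Section~5.

We use the following notation. A function in the span of the $\phi_j$ is
identified with its vector of coefficients, and $\phi=(\phi_1,\dots,\phi_p)$. For a
vector or a matrix, $|\cdot|_1$ is the sum and $|\cdot|_\infty$ the maximum of the
absolute values of the entries. We write $\vee$ and $\wedge$ for the maximum and the
minimum, and $g_+=g\vee0$. Running times count operations on real numbers, the
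values of the $\phi_j$ at the observed points being given. \emph{Polynomial time}
means polynomial in $p$ and in the number of observed points. Estimators may be
randomised. The constants $c,C>0$ may differ between occurrences.

\section{A general model selection theorem}

The system enters our bound only through
$$b=\int\max_{1\le j\le p}\phi_j^2\dd M .$$
We have $b=1$ for Walsh functions and $b\le2$ for the trigonometric system. For a
tensor product of a system on $\TT$ and a system on $\XX$, the two values of $b$
are multiplied.

\begin{thm}\label{upper}
There is a polynomial-time estimator $\hat s$ such that, for every $s$,
\begin{equation}\label{eqsigned}
\E[H^2(s,\hat s)]\le C\min_{1\le k\le p}\Big\{\varepsilon_k+\frac{(k+b)\log p}{n}
+\Big(\frac{b\,k^2\varepsilon_k^2\log p}{n}\Big)^{1/3}\Big\}.
\end{equation}
The same estimator satisfies, for every $k\ge1$ and every non-negative
$f\in\Sigma_k$,
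\begin{equation}\label{eqpos}
\E[H^2(s,\hat s)]\le C\Big\{d_2^2(\sqrt s,f)+\frac{(k+b)\log p}{n}\Big\}.
\end{equation}
For every $\xi>0$, each bound holds for $H^2(s,\hat s)$ with probability at least
$1-6e^{-\xi}$ once $\log p$ is replaced by $\log p+\xi$. The constant $C$ is
universal.
\end{thm}

The estimator uses no knowledge of $k$, $\varepsilon_k$ or $\xi$. The intensity may
vanish or be unbounded. The inequality between arithmetic and geometric means
gives the following consequence.

\begin{cor}\label{square}
The estimator of Theorem~\ref{upper} satisfies
$$\E[H^2(s,\hat s)]\le C\min_{1\le k\le p}
\Big\{\varepsilon_k+\frac{b\,k^2\log p}{n}\Big\}.$$
\end{cor}

Suppose that $b$ is bounded. The third term of \eqref{eqsigned} is absorbed by the
other two when $n\varepsilon_k\le\sqrt k$, and also when
$n\varepsilon_k\ge k^2\log p$. In between, the loss with respect to \eqref{bench}
is largest around $n\varepsilon_k=k$, where it is $k^{1/3}$ up to logarithms. By
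\eqref{eqpos}, the loss arises only from approximations that take negative values.

\section{Computational lower bounds}

In this section there is no covariate and $\mu$ is the uniform probability on
$\TT$. An estimator may return any function that can be evaluated in polynomial
time. We let $k$ tend to infinity, with $n$ bounded by a power of $k$, and set
$$\mathcal S_{k,m}=\{s:\ n\,\varepsilon_{k+1}\le m\},\qquad
\mathcal R_{k,m}(\hat s)=\sup_{s\in\mathcal S_{k,m}}n\,\E[H^2(s,\hat s)].$$
Up to logarithms, the $T$-estimator has $\mathcal R_{k,m}\le k+m$, and that of
Theorem~\ref{upper} has $\mathcal R_{k,m}\le k+m+(km)^{2/3}$. The \emph{Rademacher
system} consists of the constant $1$ and the coordinate functions on
$\TT=\{-1,1\}^{k^3}$.

\subsection{A bound under a planted clique conjecture}
Consider a binary matrix with $k^3$ columns, whose rows form $K$ blocks of size
$B$. Under the null hypothesis the entries are independent fair bits. Under the
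alternative, $k$ columns and one row per block are chosen uniformly at random, and
the entries at their intersections are set to $1$.

\begin{hyp}\label{pc}
If $K=o(B)$ and if $KB$ and $k$ are polynomially related, no polynomial-time test
between these hypotheses has both error probabilities at most $1/4$ for all
large $k$.
\end{hyp}

This is a special case of the $k$-part bipartite planted clique conjecture
\citep[Conjecture~2.3]{BrBr20}.

\begin{thm}\label{red}
Let $m=k^a$ with $2/3<a<2$. Under Assumption~\ref{pc}, there is $c>0$ such that,
for the Rademacher system, no polynomial-time estimator satisfies
$$\mathcal R_{k,m}(\hat s)\le c\,k^{1/2}m^{3/4}/\log^5k
\qquad\text{for all large }k .$$
\end{thm}

Since $1/2+3a/4>a$ for $a<2$, the power of $k$ in Corollary~\ref{square} is optimal.

\begin{cor}
Under Assumption~\ref{pc}, there are no $\gamma<2$ and $C>0$ for which a
polynomial-time estimator satisfies, for all Rademacher systems and all $s$,
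$$\E[H^2(s,\hat s)]\le C(\log p)^C\min_{1\le k\le p}\{\varepsilon_k+k^\gamma/n\}.$$
\end{cor}

\subsection{Bounds against low-degree statistics}
A statistic has \emph{degree} at most $D$ if it is of the form
$\sum_{j\le D}\sum t_j(z_{i_1},\dots,z_{i_j})$. The inner sum runs over the
$j$-tuples of observed points with distinct indices, and the kernels $t_j$ are
arbitrary bounded measurable functions.

\begin{definition}\label{hard}
A level $r=r(k)$ is $D$-hard for $\mathcal S_{k,m}$ if there are a constant
intensity and a prior on $\mathcal S_{k,m}$, giving laws $\PP_0$ and $\PP_1$ to the
observations, such that:
\begin{enumerate}
\item for large $k$, any polynomial-time estimator with $\mathcal R_{k,m}\le r$
yields a polynomial-time test between $\PP_0$ and $\PP_1$ whose error probabilities
are at most $1/5$;
\item $|\E_1T-\E_0T|\le o(1)\sqrt{\operatorname{Var}_0T}$, uniformly over the
statistics $T$ of degree at most $D$.
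\end{enumerate}
\end{definition}

Property (2) with $D$ much larger than $\log p$ is standard evidence that no
polynomial-time test exists \citep{KWB19}. It is not a proof of that fact. The two
theorems below are unconditional.

\begin{thm}\label{low}
Let $m=k^a$ with $1/2<a<2$, and let $1\le D\le k^\delta$ with
$\delta<(2a-1)\wedge(2-a)$. For the Rademacher system, the level
$$\frac{(km)^{2/3}}{2000\,D^{1/3}\log^2k}$$
is $D$-hard for $\mathcal S_{k,m}$.
\end{thm}

When $D$ is a power of $\log k$, this matches Theorem~\ref{upper} up to logarithms
for every $a$ such that $(km)^{2/3}$ dominates $k+m$. We have this exact exponent
only against low-degree statistics, since Theorem~\ref{red} gives a smaller one.
The next result shows that the squaring does not require a high-dimensional
space $\TT$.

\begin{thm}\label{trig}
Let $C_0\ge1$ and $m=k^a$ with $1<a<2$. There are $A,\delta>0$ such that, for the
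trigonometric system on $[0,1]$ with frequencies at most $k^A$, the level $C_0m$ is
$\lfloor k^\delta\rfloor$-hard for $\mathcal S_{k,m}$.
\end{thm}

In this system, inequality \eqref{bench} with any constant, even with $k$ replaced
by $k^\gamma$ for some $\gamma<2$, would therefore solve a testing problem on which
all statistics of degree $k^\delta$ fail.

\section{Wavelet bases}

Here $M$ is the Lebesgue measure on $[0,1)^d$. The $\phi_j$ are the first
$p=2^{Jd}$ functions of a periodised orthonormal wavelet basis whose scaling
function and wavelets are bounded and compactly supported. In this case $b$ is of
order $p$ and Theorem~\ref{upper} gives nothing useful. Localisation allows us to
remove the computational cost altogether.

\begin{thm}\label{wave}
There is an estimator $\hat s$ such that, for every $s$,
$$\E[H^2(s,\hat s)]\le C\min_{1\le k\le p}
\Big\{\varepsilon_k+\frac{k\log p}{n}\Big\},$$
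where $C$ depends only on $d$ and on the wavelet. If $Q$ points are observed, it is
computed in at most $C(p+Q)\log^C(p+Q)$ operations.
\end{thm}

This is the oracle inequality of \cite{DJ94} for the coefficients of $\sqrt s$. The
resolution $J$ need not be related to $n$.

The risk bounds of Theorems~\ref{upper} and~\ref{wave} also hold for $n$ independent
observations with density $s$. One keeps a Poisson number of them, with mean $n/2$,
and normalises the estimator. That number exceeds $n$ with probability at most
$e^{-cn}$, and normalisation at most doubles $H$. We have not tried to make the
constants small. We do not determine the cost for systems that are neither
localised nor of moderate $b$.

\section{Proofs}

\subsection{Preliminaries to the upper bounds}\label{prelim}
Pool the points $(t,x_i)$ and split them by fair coin tosses. This gives two
independent Poisson processes with intensity $\theta^2$ with respect to $M$, where
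$\theta=\sqrt{ns/2}$. The first one, with points $z_1,\dots,z_Q$, is used to build
candidates for $\theta$. The second one is used to select a candidate $\hat g$. We
return $\hat s=2\hat g^2/n$, so that $nH^2(s,\hat s)=\|\theta-|\hat g|\|^2$. For a
function $g$ we write $g_i=g(z_i)$.

A Poisson process $N$ with mean measure $\nu$ satisfies
\begin{equation}\label{lap}
\log\E\exp\int h\,(\mathrm dN-\mathrm d\nu)=\int(e^h-1-h)\dd\nu\le\int h^2\dd\nu
\quad\text{if }|h|\le1 .
\end{equation}
In particular, if $0\le h\le1$, then $\int h\dd N\le(e-1)\int h\dd\nu+\xi$ with
probability at least $1-e^{-\xi}$. With the same probability, taking $h=-1$,
\begin{equation}\label{mass}
\|\theta\|^2\le2(Q+\xi).
\end{equation}

Fix $f\in\Sigma_k$ and put $m=\|\theta-f\|^2$. Given a function $f_0\ge0$, let
$$\bar f=f\vee f_0,\qquad\mathcal G=\{0<\theta\le2\bar f\},\qquad
G=\{i:z_i\in\mathcal G\}.$$
Outside $\mathcal G$ we have $\theta\le2|\theta-f|$. Hence, with probability at
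least $1-e^{-\xi}$,
\begin{equation}\label{bad}
|G^c|\le7m+\xi .
\end{equation}
Moreover, $|\1_{\mathcal G}\theta^2/\bar f-\theta|\le2|\theta-\bar f|
\le2|\theta-f|+2f_0$ pointwise, and therefore
\begin{equation}\label{bias}
\|\1_{\mathcal G}\theta^2/\bar f-f\|\le3\sqrt m+2\|f_0\|.
\end{equation}

The selection uses the test of $\rho$-estimation \citep{BB18,Sart21}. We include
its analysis for completeness.

\begin{lem}\label{select}
Let $\mathcal U$ be a finite set of non-negative functions of $\mathbb L^2(M)$,
with weights such that $\sum_ue^{-\Delta_u}\le1$. With the convention $0/0=0$, put
$$T(u,v)=\sum_z\frac{v-u}{v+u}(z)-\frac{\|v\|^2-\|u\|^2}4,$$
where $z$ runs over the second process. Let $\hat u$ minimise
$\max_v\{T(u,v)-16\Delta_v\}+16\Delta_u$. For each $u\in\mathcal U$, with
probability at least $1-e^{-\xi}$,
$$\|\theta-\hat u\|^2\le64\|\theta-u\|^2+512(\Delta_u+\xi).$$
\end{lem}

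\begin{proof}
Let $\psi=(v-u)/(v+u)$, $w=(u+v)/2$, $\alpha=\|\theta-u\|$ and
$\beta_v=\|\theta-v\|$. Then
\begin{align*}
\E T(u,v)&=\int\big[(v-u)(\theta-w)+\psi(\theta-w)^2\big]\dd M\\
&\le\frac{\alpha^2-\beta_v^2}2+\frac{(\alpha+\beta_v)^2}4
\le\frac54\alpha^2-\frac18\beta_v^2,
\end{align*}
and $\int\psi^2\theta^2\dd M\le2\|\theta-w\|^2+\|v-u\|^2/2=\alpha^2+\beta_v^2$.
Apply \eqref{lap} to $\psi/16$. With probability at least $1-e^{-\xi}$,
$$T(u,v)\le2\alpha^2-\beta_v^2/16+16(\Delta_v+\xi)\quad\text{for all }v.$$
The criterion at $u$ is then at most $2\alpha^2+16(\Delta_u+\xi)$. Since
$T(\hat u,u)=-T(u,\hat u)$, the criterion at $\hat u$ is at least
$\beta_{\hat u}^2/16-2\alpha^2-16(\Delta_u+\xi)$. The two bounds give the result.
\end{proof}

Our candidates depend on at most three parameters, each a power of two in $[1,Q]$.
We give a candidate the weight $3$ plus the sum of the binary logarithms of its
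parameters, and we add the candidate $0$ with weight $1$. Lemma~\ref{select} is
applied to their absolute values, conditionally on the first process. The norms it
requires are computed from the coefficients.

Let $R^2\ge1+\xi$. To prove $nH^2(s,\hat s)\le CR^2$, it now suffices to find
parameters, all at most $CR^2$, whose candidate lies within $CR$ of $\theta$.
Indeed, if one of these parameters exceeds $Q$, then the candidate $0$ is within
$CR$ of $\theta$ by \eqref{mass}.

\subsection{Proof of Theorem~\ref{upper}}
The parameters are $\kappa,\tau,\lambda\ge1$, with $\kappa\le\tau$. Let
$\Omega=\max_j|\phi_j|$ and $\bar g=g\vee\tau\Omega$, so that $f_0=\tau\Omega$. The
algorithm ignores the points where $\Omega=0$; none of them is in $\mathcal G$. For a
positive semidefinite $p\times p$ matrix $A$, put
$$A_i=\phi(z_i)^{\top}A\,\phi(z_i),\qquad c(A)=\tr A\vee\frac{|A|_1}{\kappa}.$$
Note that $A_i\le c(A)\,\bar g_i^2$ for every $g$. We set $K=104$ and
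$L=4K+256K^3$.

\subsubsection{Construction of the candidates}

\begin{lem}\label{weights}
Given $g\in\R^p$, one can compute in polynomial time $A\succeq0$ such that the
weights $y_i=(\bar g_i^2+A_i)^{-1/2}$ satisfy
\begin{align}
\sum_iy_i^2B_i&\le5L\,c(B)\quad\text{for all }B\succeq0,\label{W1}\\
L\,c(A)&\le1+\sum_iy_i^2A_i.\label{W2}
\end{align}
\end{lem}

\begin{proof}
Start from $A=0$ and repeat the following step. Find $B\succeq0$ with $c(B)\le1$
which maximises $\sum_iy_i^2B_i$ up to an additive error $1$; this is a semidefinite
program. If the value found exceeds $4L$, replace $A$ by $A+B$. Otherwise, replace
$A$ by $A/2$ if \eqref{W2} fails, and stop if it holds. On stopping, both
inequalities hold.

To count the steps, let $\Psi(A)=\sum_i\log(1+A_i/\bar g_i^2)-2Lc(A)$. Since
$y_i^2B_i\le1$, an addition increases $\Psi$ by at least $4L\log2-2L\ge1$. A halving
increases it by
$$\sum_i\log(1-y_i^2A_i/2)+Lc(A)\ge Lc(A)-\sum_iy_i^2A_i>1.$$
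Finally $\Psi(0)=0$ and $\Psi(A)\le Q\log(1+c(A))-c(A)\le Q\log(1+Q)$.
\end{proof}

With these weights, define
$$Y(g)=\sum_iy_i\phi(z_i),\qquad U(g)=Y(g)-g-\lambda\sgn(g),$$
where the sign is taken coefficient by coefficient. Let
$\eta=1/(p(Q+\lambda)^2)$. The candidate is obtained from $g=0$ by
$\lceil\eta^{-1}\log(1+Q)\rceil$ iterations of $g\mapsto g+\eta U(g)$.

\subsubsection{Concentration inequalities}
Let $\zeta=\log p+\xi$ and $Z_i=\phi(z_i)/\bar f_i$ for $i\in G$. Let
$Y^\star=\sum_{i\in G}Z_i$ and $\rho(t)=t^2\wedge|t|$.

\begin{lem}\label{conc}
If $\tau\ge\kappa\sqrt\zeta$, then with probability at least $1-3e^{-\xi}$, for all
$A\succeq0$ and all $v\in\R^p$,
\begin{align}
|Y^\star-\E Y^\star|_\infty&\le6\sqrt\zeta,\label{E1}\\
\sum_{i\in G}Z_i^\top AZ_i&\le Kc(A),\label{E2}\\
\sum_{i\in G}\rho(\langle v,Z_i\rangle)
&\le K\big(\|v\|^2+\sqrt\zeta\,|v|_1+\zeta\big).\label{E3}
\end{align}
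\end{lem}

\begin{proof}
The $Z_i$ form a Poisson process on $\R^p$. Its mean measure $\nu$ is carried by
$\{|Z|_\infty\le1/\tau\}$, and $\int ZZ^\top\mathrm d\nu\preceq4I$ because
$\theta\le2\bar f$ on $\mathcal G$. Write $Z^j$ for the coordinates of $Z$.

Inequality \eqref{E1} follows from \eqref{lap} with $h=\pm\sqrt\zeta Z^j$ and a
union bound. Next take $h=\pm\kappa\zeta Z^jZ^l$, for which $|h|\le1$ and
$\int h^2\dd\nu\le4\zeta$. With probability at least $1-e^{-\xi}$, every entry of
$\sum_GZ_iZ_i^\top$ is within $7/\kappa$ of its mean. This gives \eqref{E2}.

For \eqref{E3}, let $W_r$ be the supremum over $|v|_1\le r$ of the left-hand side
minus its mean. The difference of two independent copies of the process is a Poisson
process $(Z_i')$ with mean measure $2\nu$, carrying independent uniform signs
$\epsilon_i$. The function $\rho$ is $2$-Lipschitz. Jensen's inequality, the
contraction principle \citep[Theorem~4.12]{LT91} and \eqref{lap} give
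$$\E\exp\Big(\frac{\sqrt\zeta\,W_r}{4r}\Big)
\le\E\exp\Big(\sqrt\zeta\,\Big|\sum_i\epsilon_iZ_i'\Big|_\infty\Big)
\le2p\,e^{8\zeta}.$$
With probability at least $1-e^{-\xi}$, we thus have for all $r=2^j$, $j\ge0$,
$$W_r\le4r(10\zeta+j+1)/\sqrt\zeta\le52\,r\sqrt\zeta+4r^2/p,$$
where we used $j\le2\log p+r/p$. Choose the least such $r\ge|v|_1$. Then
$r\le1+2|v|_1$ and $r^2/p\le2+8\|v\|^2$. The mean of the left-hand side of
\eqref{E3} is at most $4\|v\|^2$, and the result follows.
\end{proof}

\subsubsection{The main inequality}
From now on we assume \eqref{mass}, \eqref{bad} and \eqref{E1}--\eqref{E3}. The rest
of the argument is deterministic.

\begin{lem}\label{key}
There is a universal constant $C_1\ge1$ such that, for all $g\in\R^p$ and $v=g-f$,
$$\langle Y(g)-g,v\rangle\le-\tfrac58\|v\|^2+C_1\sqrt{\zeta+m/\kappa}\;|v|_1
+C_1(m+b\tau^2).$$
If $f\ge0$, the term $m/\kappa$ can be omitted.
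\end{lem}

\begin{proof}
For $i\in G$, put $e_i=v_i/\bar f_i=\langle v,Z_i\rangle$ and
$a_i=A_i/\bar f_i^2$. Let $\Gamma=\|v\|^2+\sqrt\zeta|v|_1+\zeta$.

We first show that $A$ is small. If $i\in G$ and $e_i\ge-1/2$, then
$\bar g_i\ge\bar f_i/2$, so $y_i^2A_i\le4a_i$. By \eqref{E3} there are at most
$|G^c|+4K\Gamma$ other indices, and $y_i^2A_i\le1$ for each of them. Inequalities
\eqref{W2} and \eqref{E2} give $(L-4K)c(A)\le1+|G^c|+4K\Gamma$. Using \eqref{E2}
again,
\begin{equation}\label{small}
8K\sum_{i\in G}a_i\le1+|G^c|+\Gamma/8 .
\end{equation}

Now write
\begin{equation}\label{dec}
\langle Y(g)-g,v\rangle=-\|v\|^2+\sum_{i\in G}(y_i\bar f_i-1)e_i
+\sum_{i\notin G}y_iv_i+\langle Y^\star-f,v\rangle .
\end{equation}
Consider a term of the first sum. If $e_i\ge0$, then $\bar g_i\ge\bar f_i$ and the
term is non-positive. If $e_i<0$, then $\bar g_i\le\bar f_i$, so
$y_i\bar f_i\ge(1+a_i)^{-1/2}$. In both cases the term is at most
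$$|e_i|(1\wedge a_i)\le8Ka_i+8K\rho\big(e_i/(8K)\big),$$
as one sees by comparing $|e_i|$ with $8K$. By \eqref{small}, and by \eqref{E3}
applied to $v/(8K)$, the first sum is at most
$\|v\|^2/4+C(\sqrt\zeta|v|_1+\zeta+m)$.

For the second sum, the Cauchy--Schwarz inequality and \eqref{W1} with
$B=vv^\top$ give
$$\sum_{i\notin G}y_iv_i\le\sqrt{5L|G^c|}\,\big(\|v\|+|v|_1/\sqrt\kappa\big).$$
If $f\ge0$, this sum is at most $|G^c|$, since $y_iv_i\le y_ig_i\le1$.

By \eqref{E1} and \eqref{bias}, the last term of \eqref{dec} is at most
$6\sqrt\zeta|v|_1+(3\sqrt m+2\tau\sqrt b)\|v\|$. We add these bounds and use
\eqref{bad}, together with $\xi\le\zeta\le b\tau^2$.
\end{proof}

\subsubsection{End of the proof}
Choose successively $\kappa$, $\tau$ and $\lambda$ as the least powers of two such
that
$$\kappa\ge1\vee\Big(\frac{km}{b\zeta}\Big)^{1/3},\qquad
\tau\ge\kappa\sqrt\zeta,\qquad\lambda\ge C_1\sqrt{\zeta+m/\kappa}.$$
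Let $R^2=m+b\tau^2+k\lambda^2$. Then
$$R^2\le C\big\{m+(k+b)\zeta+(b\zeta k^2m^2)^{1/3}\big\}.$$
If $f\ge0$, we may instead take $\kappa=1$ and omit $m/\kappa$, which gives
$R^2\le C\{m+(k+b)\zeta\}$.

The coefficients of $v$ and $g$ agree outside the support of $f$. Hence
$|v|_1-\langle\sgn g,v\rangle\le2\sqrt k\|v\|$, and Lemma~\ref{key} yields
$$\langle U(g),g-f\rangle\le-\tfrac12\|g-f\|^2+CR^2\qquad\text{for all }g .$$
Since $|Y(g)|_\infty\le Q$, we have $\|Y(g)-\lambda\sgn g\|\le\eta^{-1/2}$. By
induction, the iterates satisfy $\|g\|\le\eta^{-1/2}$ and
$\|U(g)\|\le2\eta^{-1/2}$. Therefore
$$\|g+\eta U(g)-f\|^2\le(1-\eta)\|g-f\|^2+C\eta R^2 .$$
The last iterate satisfies $\|g-f\|^2\le\|f\|^2/(1+Q)+CR^2$, and this is at most
$CR^2$ by \eqref{mass}. Section~\ref{prelim} now gives the deviation bounds, and
integration in $\xi$ gives \eqref{eqsigned} and \eqref{eqpos}.\qed

\subsection{Proof of Theorem~\ref{wave}}
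Constants now depend on $d$ and on the wavelet. A \emph{cube} is a dyadic cube $I$
of volume $|I|=2^{-ld}$, with level $0\le l\le J$. Let $V_0\subset\dots\subset V_J$
be the scaling spaces, and let $l(j)$ be the least $l$ such that $\phi_j\in V_l$. We
use two standard facts.

First, $|\phi_j|\le C2^{l(j)d/2}$, and $\phi_j$ vanishes outside at most $C$ cubes
of level $l(j)$. Second, the kernel of the projection $\Pi_l$ onto $V_l$ is bounded
by $C2^{ld}$ and vanishes at distance more than $C2^{-l}$ from the diagonal.
Consequently, for every cube $I$ of level $l$,
\begin{equation}\label{max}
\sup_I|\Pi_lv|\le C\inf_Iv^*,
\end{equation}
where $v^*$ is the periodic Hardy--Littlewood maximal function of $v$. Recall that
$\|v^*\|\le C\|v\|$.

\subsubsection{Truncation by levels}
The parameters are $\zeta\ge1$ and a sparsity $\ell$. For $u\ge0$, let
$\phi^u(z)\in\R^p$ have $j$-th entry $\phi_j(z)/u$ if $u^2\ge\zeta2^{l(j)d}$, and $0$
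otherwise. In the second case, if $\phi_j(z)\neq0$, we say that $j$ is \emph{cut}
at $z$. A family $(u_i)$, indexed by some of the points, is
\emph{$L$-admissible} if
$$\sum_{z_i\in I}\frac1{u_i^2+\zeta/|I|}\le L|I|\qquad\text{for every cube }I .$$

\begin{lem}\label{carleson}
If $(u_i)$ is $L$-admissible, each $j$ is cut at no more than $CL\zeta$ points, and
$$\sum_i\langle v,\phi^{u_i}(z_i)\rangle^2\le CL\|v\|^2
\qquad\text{for all }v\in\R^p.$$
\end{lem}

\begin{proof}
A point of a cube $I$ of level $l(j)$ at which $j$ is cut contributes at least
$|I|/(2\zeta)$ to the sum associated with $I$. This proves the first claim.

The second claim is Carleson's embedding argument. Points with $u_i^2<\zeta$
contribute nothing. For the others, let $I_i$ be the smallest cube containing $z_i$
such that $u_i^2|I_i|\ge\zeta$, and let $l_i$ be its level. Then
$\langle v,\phi^{u_i}(z_i)\rangle=\Pi_{l_i}v(z_i)/u_i$, and admissibility gives
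$\sum_{I_i\subset I}u_i^{-2}\le2L|I|$ for every cube $I$. Apply this to the maximal
cubes among those $I_i$ for which $\inf_{I_i}(v^*)^2>t$, and integrate in $t$. We
obtain $\sum_iu_i^{-2}\inf_{I_i}(v^*)^2\le2L\|v^*\|^2$, and \eqref{max} concludes.
\end{proof}

Let $K\ge1$ be the value of $CL$ in Lemma~\ref{carleson} for $9$-admissible
families. From now on, $L=36+2304K^2$.

\subsubsection{Construction of the candidates}
Given $g$, we build a function $A\ge0$, starting from $A=0$. Let the height $h$
decrease through the numbers $\zeta2^r$, from the first one above $\zeta p(Q+1)$ down
to $\zeta$. At height $h$, visit the cubes with $h|I|\ge\zeta$, from the largest to
the smallest. Select $I$ if it is not contained in a cube already selected and if
\begin{equation}\label{rule}
\sum_{z_i\in I}\frac1{(g_i)_+^2+A_i+h}>L|I| .
\end{equation}
In that case add $h\1_I$ to $A$. At the end, put $u_i^2=(g_i)_+^2+A_i$.

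The family $(u_i)$ is $3L$-admissible. To see this, fix $I$, and let
$h\ge\zeta/|I|$ be the least height such that $I$ lies in no cube selected at a
height at least $h$. It exists, since nothing is selected at the top height. The
cube $I$ was rejected at height $h$, so $\sum_{z_i\in I}(u_i^2+h)^{-1}\le L|I|$.
Either $h=\zeta/|I|$, or $I$ lies in a cube selected at height $h/2$. In the second
case $u_i^2\ge h/2$ on $I$. The claim follows in both cases.

Put $Y(g)=\sum_i\phi^{u_i}(z_i)$ and $U=Y(g)-g$. One iteration replaces $g$ by the
vector $g'$ which keeps the $\ell\wedge p$ entries of $g+\eta U$ that are largest in
absolute value. The constant $\eta$ is fixed below. The candidate is obtained from
$g=0$ by $\lceil4\eta^{-1}\log(1+Q)\rceil$ iterations.

Each height costs $C(p+Q)\log p$ operations. The numbers of heights, iterations and
candidates are polylogarithmic, which gives the running time.

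\subsubsection{Concentration inequalities}
Let $f$ be the best $k$-term approximation of $\theta$, let $f_0=0$, and let $\zeta$
be the least power of two above $\log p+\xi$. For a cube $I$ and $h=\zeta/|I|$, the
sum of $h/(f_i^2+h)$ over $i\in G$ with $z_i\in I$ has terms in $[0,1]$ and mean at
most $4\zeta$. There are at most $2p$ cubes. Hence $(f_i)_{i\in G}$ is
$9$-admissible with probability at least $1-e^{-\xi}$. In that case,
\begin{equation}\label{adm}
\sum_{i\in G,\,z_i\in I}\frac h{f_i^2+h}\le9h|I|
\qquad\text{whenever }h|I|\ge\zeta .
\end{equation}

Let $Y^\star=\sum_{i\in G}\phi^{f_i}(z_i)$. Each entry has variance at most $4$ and
summands bounded by $C/\sqrt\zeta$. By \eqref{lap},
$|Y^\star-\E Y^\star|_\infty\le C\sqrt\zeta$ with probability at least
$1-e^{-\xi}$. Cutting changes the mean of the $j$-th entry by at most
$4\sqrt\zeta\,2^{l(j)d/2}\int|\phi_j|\le C\sqrt\zeta$. With \eqref{bias}, the
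restriction of $Y^\star-f$ to any set $S$ of coordinates therefore satisfies
\begin{equation}\label{meanw}
\|(Y^\star-f)_S\|\le3\sqrt m+C\sqrt{|S|\zeta}.
\end{equation}
We work on these events and on \eqref{mass} and \eqref{bad}.

\subsubsection{Analysis of one iteration}
Suppose that $\ell>k$, and put $R^2=m+\ell\zeta$, $v=g-f$ and $\delta=\|v\|$. Let
$S$ be the union of the supports of $f$, $g$ and $g'$, so that $|S|\le3\ell$.

Let $G_0$ be the set of $i\in G$ at which no $j\in S$ is cut, either for $f_i$ or
for $u_i$. By Lemma~\ref{carleson} and \eqref{bad}, $|G_0^c|\le CR^2$. For
$i\in G_0$ we have $u_i>0$, and we put
$$e_i=v_i/f_i,\qquad r_i=f_i/u_i,\qquad a_i=1\wedge(A_i/f_i^2).$$
Lemma~\ref{carleson} gives $\sum_{G_0}e_i^2\le K\delta^2$. The set
$G_1=\{i\in G_0:e_i\ge-1/2\}$ thus satisfies $|G_1^c|\le|G_0^c|+4K\delta^2$.

Let $T$ be the sum of $h|I|$ over the selected cubes. Multiply \eqref{rule} by $h$
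and sum over these cubes. On $G_1$ we have $g_i\ge f_i/2$, so by \eqref{adm} the
points of $G_1$ contribute at most $36T$. The selected cubes containing a given
point have distinct heights $h_1>h_2>\cdots$, so any point contributes at most
$\sum_rh_r/h_1\le2$. Hence $LT\le36T+2|G_1^c|$. Since
$1\wedge(h/f_i^2)\le2h/(f_i^2+h)$, inequality \eqref{adm} also gives
\begin{equation}\label{smallw}
\sum_{G_0}a_i\le18T\le|G_0^c|+\frac{\delta^2}{16K}.
\end{equation}

A point of $G_0$ contributes $(r_i-1)e_i$ to $\langle Y(g)-Y^\star,v\rangle$. As in
Lemma~\ref{key}, this is non-positive if $e_i\ge0$, and at most $|e_i|\sqrt{a_i}$
otherwise. By the Cauchy--Schwarz inequality and Lemma~\ref{carleson}, the other
points contribute at most $C|G_0^c|^{1/2}\delta$. With \eqref{smallw},
$$\langle Y(g)-Y^\star,v\rangle\le\delta^2/4+CR\delta .$$

On $G_1$ we have $r_i\le2$ and $1/r_i=((1+e_i)^2+A_i/f_i^2)^{1/2}$, whence
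$|r_i-1|\le2(|e_i|+\sqrt{a_i})$. For a unit vector $w$ supported in $S$, we treat
$G_1$ and its complement separately and obtain
$$\langle Y(g)-Y^\star,w\rangle
\le\Big(K\sum_{G_1}(r_i-1)^2\Big)^{1/2}+C|G_1^c|^{1/2}\le C(\delta+R).$$
Together with \eqref{meanw}, these bounds give a constant $C_2\ge1$ such that
$$\langle U,v\rangle\le-\delta^2/2+C_2R^2,\qquad
\|U_S\|^2\le C_2(\delta^2+R^2).$$
Take $\eta=1/(2C_2)$ and $\tilde g=g+\eta U_S$. Then
$\|\tilde g-f\|^2\le(1-\eta/2)\delta^2+2R^2$.

We finish with the relaxed sparsity argument of \cite{JTK14}. The vector $g'$ keeps
the $\ell\wedge p$ largest entries of $\tilde g$. Any entry discarded on the support
of $f$ is no larger than each of at least $\ell-k$ entries kept outside it, where
$\tilde g=\tilde g-f$. Therefore
$$\|g'-f\|\le\big(1+\sqrt{k/(\ell-k)}\big)\|\tilde g-f\| .$$
Let $\ell$ be the least power of two above $C_3k$, with $C_3$ large enough in terms
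of $\eta$. Then $\|g'-f\|^2\le(1-\eta/4)\delta^2+4R^2$. By \eqref{mass}, the last
iterate satisfies $\|g-f\|^2\le C(m+k\zeta)$. We conclude by Section~\ref{prelim}
and integration in $\xi$.\qed

\subsection{Preliminaries to the lower bounds}
The pooled process has intensity $ns$, and one recovers $N_1,\dots,N_n$ in law by
labelling its points at random. We write $ns=\Lambda F$ under the alternative and
$ns=\Lambda F_0$ under the null hypothesis, where $\Lambda$ and $F_0$ are positive
numbers.

\begin{lem}\label{test}
Let $\sigma\le1/10$, with $\Lambda$ and $1/\sigma$ bounded by a power of $k$.
Suppose that $|\sqrt{F_0}-1|\le\sigma/10$. Suppose also that each $F$ drawn from the
prior admits $X\in\Sigma_k$ such that
$$\int X^2\dd\mu=1,\qquad\int X^4\dd\mu\le3,\qquad
\|\sqrt F-1-\sigma X\|\le\frac\sigma{10}\wedge\sqrt{\frac m\Lambda}.$$
Then the prior is carried by $\mathcal S_{k,m}$, and property (1) of
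Definition~\ref{hard} holds at the level $\Lambda\sigma^2/2000$.
\end{lem}

\begin{proof}
The first claim holds because $1+\sigma X\in\Sigma_{k+1}$. By Markov's inequality,
with probability at least $9/10$ the function $\hat u=\sqrt{n\hat s/\Lambda}$ is
within $\sigma/10$ of $\sqrt{F_0}$ or of $\sqrt F$, according to the hypothesis.
Consider the distance $d_*(u,v)=\|1\wedge|u-v|\|$. We have
$d_*^2(1+\sigma X,1)\ge\sigma^2-3\sigma^4$. On the above event,
$d_*(\hat u,1)\le\sigma/5$ under the null hypothesis and
$d_*(\hat u,1)\ge3\sigma/4$ under the alternative. Evaluating $\hat u$ at
$C\sigma^{-4}$ uniform points separates the two cases with error at most $1/10$.
\end{proof}

\begin{lem}\label{moment}
Let $F,F'$ be independent draws from the prior, and let
$$O=\frac\Lambda{F_0}\int(F-F_0)(F'-F_0)\dd\mu .$$
Suppose that $|O|\le w\,r^qe^{r/D}$, where $q\ge2$ is an integer,
$w(qD)^{q-1}\le1/2$, and $r$ is a non-negative integer-valued random variable. If
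$\PP(r\ge j)\le2\alpha^j$ for all $j\ge1$, with $\alpha\to0$, then property (2) of
Definition~\ref{hard} holds.
\end{lem}

\begin{proof}
A statistic of degree at most $D$ can be written $\E_0T+\sum_{j=1}^DI_j(t_j)$. Here
$I_j$ is the multiple integral with respect to the process compensated under
$\PP_0$, and the $t_j$ are symmetric. Its variance under $\PP_0$ is
$\sum_jj!\int t_j^2\dd(\Lambda F_0\mu)^{\otimes j}$ \citep[Chapter~12]{LP17}. Under
the intensity $\Lambda F$, Mecke's formula shows that $I_j(t_j)$ has mean
$\int t_j\dd(\Lambda(F-F_0)\mu)^{\otimes j}$. The Cauchy--Schwarz inequality gives
$$(\E_1T-\E_0T)^2\le\operatorname{Var}_0(T)\sum_{j=1}^D\E[O^j]/j! .$$
Now $r^{qj}\le(qj)!\,e^r$ and $(qj)!/j!\le(qD)^{(q-1)j}$. The last sum is therefore
at most $\E[e^{2r}\1_{r\ge1}]\le2\sum_{j\ge1}(e^2\alpha)^j$, which tends to $0$.
\end{proof}

In the next two proofs, $S$ is a uniform $k$-subset of the $k^3$ coordinates and
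$X(t)=k^{-1/2}\sum_{j\in S}t_j$. This function has the moments required in
Lemma~\ref{test}. All estimates below are for large $k$.

\subsection{Proof of Theorem~\ref{red}}
The first two steps are the rejection kernel and the random rotation of
\cite{BrBr20}. Put
$$B=\lceil k^{1/2}m^{1/4}\rceil,\quad K=\lfloor B/\log k\rfloor,\quad
\epsilon=(B/k)^2,\quad\Lambda=KB/2 .$$
Since $2/3<a<2$, both $1/\epsilon$ and $\epsilon B$ grow as positive powers of $k$.
We transform a matrix as in Assumption~\ref{pc} into a Poisson process.

Let $P$ be the law $\mathcal N(1/\log k,1)$ conditioned on
$(-\infty,\frac12\log k]$. Its density with respect to $\mathcal N(0,1)$ is at most
$2$. Replace each entry $1$ by a draw from $P$, and each entry $0$ by a draw from
$2\mathcal N(0,1)-P$. Fair bits become standard Gaussian variables. Planted entries
become $\mathcal N(1/\log k,1)$ variables, up to a total error $o(1)$ in variation.

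For each block $W$, draw independently a $B\times B$ matrix $U$ with entries
$(\epsilon-\chi_{il})/(\sqrt{\epsilon B}\log k)$, where the $\chi_{il}$ are
independent Bernoulli variables with mean $\epsilon$. By the matrix Bernstein
inequality \citep{Tropp12}, the operator norm of $U$ exceeds $1$ with probability at
most $2B\exp(-c\log^2k)$, in which case we abort. Otherwise, replace $W$ by
$UW+(I-UU^\top)^{1/2}W'$, where $W'$ is a new standard Gaussian matrix.

Up to an error $o(1)$ in variation, the $KB$ rows are now independent given $S$.
They are standard Gaussian under the null hypothesis. Under the alternative, their
coordinates in $S$ are shifted by $(\epsilon-\chi)/(\sqrt{\epsilon B}\log^2k)$, with
one Bernoulli variable $\chi$ per row. Take the signs of the entries, and keep a
Poisson number of rows with mean $\Lambda$. There are enough rows with probability
$1-o(1)$. We obtain a Poisson process with $F_0=1$ and
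$$F=(1-\epsilon)u^2+\epsilon F_1,\qquad
u(t)=\prod_{j\in S}\big(\sqrt{1-\beta^2}+\beta t_j\big),$$
where $F_1$ is a density and $\beta$ is of order $\sqrt{\epsilon/B}/\log^2k$.

Let $\sigma=\beta\sqrt k$, so that $\sigma^2$ is of order $\sqrt\epsilon/\log^4k$.
In the Walsh expansion of $u-1-\sigma X$, the terms of degree $0$, of degree $1$ and
of higher degree have squared norms at most $\sigma^4$, $\sigma^6$ and $\sigma^4/2$.
Moreover $\|\sqrt F-u\|^2\le\int|F-u^2|\dd\mu\le2\epsilon$. Hence
$\|\sqrt F-1-\sigma X\|\le2\sqrt\epsilon$. This is at most $\sigma/10$, and
$4\Lambda\epsilon\le2B^4/(k^2\log k)\le m$.

Lemma~\ref{test} applies, and $\Lambda\sigma^2$ is of order
$k^{1/2}m^{3/4}/\log^5k$. An estimator as in the theorem would thus give a test with
errors at most $1/5+o(1)$, contrary to Assumption~\ref{pc}.\qed

\subsection{Proof of Theorem~\ref{low}}
Put
$$\sigma=\frac1{\log k},\qquad\Lambda=\Big(\frac{k^2m^2}D\Big)^{1/3},\qquad
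\epsilon=\frac m{2\Lambda},\qquad\gamma=\frac{2\sigma}{\epsilon\sqrt k}.$$
Then $2\epsilon=(mD/k^2)^{1/3}$ lies between two negative powers of $k$, and
$\gamma^2D=16\sigma^2(kD/m^2)^{1/3}\le1$. Define
$$F=(1+\sigma X)^2+\epsilon\prod_{j\in S}(1-\gamma t_j),\qquad
F_0=1+\sigma^2+\epsilon .$$
By Hoeffding's inequality, the norm of the negative part of $1+\sigma X$ is smaller
than any power of $1/k$. Thus $\|\sqrt F-1-\sigma X\|\le\sqrt{2\epsilon}$, and
Lemma~\ref{test} gives property (1) at the stated level.

By the choice of $F_0$ and $\gamma$, the Walsh coefficients of $F-F_0$ of degree $0$
and $1$ vanish. A coefficient of degree $j\ge2$ vanishes unless its index set lies
in $S$. It is at most $2\epsilon\gamma^j$ in absolute value, because
$2\sigma^2/k\le\epsilon\gamma^2$. With $r=|S\cap S'|$, we get
$$|O|\le4\Lambda\epsilon^2\sum_{j\ge2}\binom rj\gamma^{2j}
\le2\Lambda\epsilon^2\gamma^4r^2e^{\gamma^2r}
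\le\frac{128\sigma^4}D\,r^2e^{r/D}.$$
Finally $\PP(r\ge j)\le\binom kj(k/k^3)^j\le k^{-j}$, and Lemma~\ref{moment} applies
with $q=2$.\qed

\subsection{Proof of Theorem~\ref{trig}}
Let $\sigma=(50000\,C_0)^{-1/2}$, $d=\lceil\sigma^{-6}\rceil$, $q=2d+2$ and
$\Lambda=m/(25\sigma^4)$. Then $\Lambda\sigma^2/2000=C_0m$. Constants now depend
on $C_0$.

We first work on the torus $[0,1)^k$. Let
$\tilde X(y)=\sqrt{2/k}\sum_j\cos(2\pi y_j)$, and let $M_j$ be its $j$-th moment.
Define the non-negative polynomial of degree $q$
$$P(u)=(1+\sigma u)^2+\frac{\sigma\sqrt d}{M_{2d+2}}\,u^{2d}
\Big(1-\frac u{\sqrt d}\Big)^2 .$$
The odd moments of $\tilde X$ vanish, so $\int\tilde XP(\tilde X)=2\sigma-2\sigma=0$.
By the central limit theorem, $M_{2d}/M_{2d+2}\to1/(2d+1)$. The second term of
$P(\tilde X)$ therefore has integral
$$\epsilon=\sigma\sqrt d\,\Big(\frac{M_{2d}}{M_{2d+2}}+\frac1d\Big)
\le\frac{2\sigma}{\sqrt d}\le2\sigma^4 .$$
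Let $F_0=1+\sigma^2+\epsilon$ and $\mathcal V=\{v\in\mathbb Z^k:|v|_1\le q\}$. The
Fourier coefficients $c_v$ of $P(\tilde X)-F_0$ are carried by $\mathcal V$, and
$c_0=0$. Those with $|v|_1=1$ are equal by symmetry, and so they vanish because
$\int\tilde XP(\tilde X)=0$. The coefficient of $\tilde X^j$ at $v$ is $(2k)^{-j/2}$
times the number of lattice paths of length $j$ from $0$ to $v$. This number is at
most $j!\,k^{(j-|v|_1)/2}$. Consequently $|c_v|\le C/k$ for all $v$.

We now return to $[0,1]$. Let $A=2q+1$ and $\alpha=|\mathcal V|^2/k^A$. Since
$|\mathcal V|\le(2k+1)^q$, we have $\alpha\to0$. Draw $\omega$ uniformly in
$\{1,\dots,k^A\}^k$, conditionally on $v\mapsto\langle v,\omega\rangle$ being
injective on $\mathcal V$. This event has probability at least $1-\alpha\ge1/2$. Put
$X(t)=\tilde X(t\omega)$ and $F=P(X)$. The moments of $X$ up to order $q$ are those
of $\tilde X$. In particular $\int X^2=1$ and $\int X^4\le3$. The negative part of
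$1+\sigma X$ is at most $\sigma^2X^2$, so
$$\|\sqrt F-1-\sigma X\|\le\sqrt\epsilon+2\sqrt3\,\sigma^2\le5\sigma^2
=\sqrt{m/\Lambda}.$$
Lemma~\ref{test} gives property (1).

Let $\omega'$ be an independent copy of $\omega$. Let $\mathcal W$ be the set of
non-zero $v\in\mathcal V$ such that
$\langle v,\omega\rangle=\langle v',\omega'\rangle$ for some $v'\in\mathcal V$; this
$v'$ is unique. Let $r$ be the dimension of the span of $\mathcal W$. The vectors of
$\mathcal W$ are supported in a common set of at most $qr$ coordinates, so
$|\mathcal W|\le(3qr)^q$. Hence
$$|O|\le C\Lambda k^{-2}|\mathcal W|\le Ck^{a-2}r^q .$$
Fix $\omega'$. If $r\ge j$, then $\omega$ solves one of at most $|\mathcal V|^{2j}$
systems of $j$ independent linear equations. Before conditioning, each system has
probability at most $k^{-Aj}$. Thus $\PP(r\ge j)\le2\alpha^j$, and
Lemma~\ref{moment} applies with $D=\lfloor k^\delta\rfloor$ and
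$\delta=(2-a)/q$.\qed

\end{document}
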